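# On the cost of idle steps for the generalization of learned constraints in ASP planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero, Schaub and Strauch showed that constraints learned from an *internal* temporal program can be reused at all time steps. To make a planning encoding internal, they let each step execute at most one action instead of exactly one. We ask how much this change can cost, and whether generalization pays it back. We construct STRIPS tasks of size $O(n)$ whose exactly-one encoding has resolution refutations of size $O(n^2)$ at every horizon, while the at-most-one encoding at horizon $n$ requires size $2^{\Omega(n^{1/8})}$. The lower bound holds even if every nogood derived from the transition rules is generalized to all time steps for free. For every fixed $k$, there are tasks with the same upper bounds for which $k$ idle steps force size $n^{k-1-o(1)}$. When at most $k$ idle steps are allowed, this exponent is optimal up to an additive constant. Finally, confining the idle steps to the two ends of a plan keeps the program internal and has only polynomial overhead.

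**Keywords:** Answer Set Programming, Planning, Temporal Reasoning, Proof Complexity

## 1 Introduction

Planning encodings in Answer Set Programming (ASP) repeat the same rules at every time step, so it is natural to reuse at one step what the solver has learned at another. Romero, Schaub and Strauch (2024) proved that this is sound across all steps for programs that they call internal. They also observed that the usual STRIPS encoding becomes internal once it allows *idle* steps, where no action occurs. This gives a simple method: allow idle steps, then generalize the learned nogoods. Their experiments show gains in some settings and none in others. One may hope that a better heuristic, or a better choice of nogoods, would make the method at least competitive with the original encoding on every task.

We show that this is impossible for solvers based on resolution and shifting. Allowing idle steps can increase the size of a smallest refutation from quadratic to $2^{\Omega(n^{1/8})}$, however many nogoods are generalized. For a fixed number of idle steps, each one costs a factor of roughly the horizon in the worst case. The cause is the freedom to idle in the middle of a plan, which internality does not need.

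Section 2 explains the phenomenon on an example, and Section 3 fixes the encodings and the proof system. Section 4 defines our tasks and shows that they are easy without idle steps. Section 5 gives the lower bound and a corresponding upper bound. Section 6 presents internal encodings that avoid the penalty, and Section 7 concludes. The proofs are in Appendix A.

The reuse of learned clauses across time goes back to bounded model checking (Shtrichman 2001), and was studied in ASP by Gebser et al. (2016). Szeider (2005) proved lower bounds for resolution with symmetry rules. Closest to our question, Hoffmann et al. (2007) bounded the proof size of planning formulas, and Domshlak et al. (2009) compared resolution proofs of planning encodings before and after abstraction. We are not aware of an earlier separation between the exactly-one and the at-most-one encoding, with or without generalization.

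We borrow several tools. Our starting formula is a variant of the coloured polynomial local search principle (Krajíček et al. 2007), and its short refutation follows Thapen (2016). Hiding a variable in the parity of two others, one of them fixed at random, is an idea of Alekhnovich and Razborov (see Ben-Sasson 2009). Our adversary is in the style of Atserias and Dalmau (2008). The way in which idle steps turn wide proofs into long ones resembles relativization (Dantchev and Riis 2003; Atserias et al. 2016). The new ingredients are a STRIPS gadget that exposes a bit at exactly one time step, and a counting argument over the placements of the idle steps.

## 2 An example

The meta-encoding of Romero et al. generates actions with the rule

```
{ occ(A,T) : action(A) } = 1 :- T=1..n.
```

and becomes internal when `=` is replaced by `<=`. We call these the *strict* and the *idle* encoding.

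Suppose that a plan must choose a bit $z$ and store it as two *shares* $z^0,z^1$ with $z=z^0\oplus z^1$. There are two tokens, numbered 0 and 1, and four actions `pick(A,B)`. The action `pick(A,B)` uses up token `A` and overwrites the shares with `A` and `B`. Both tokens must be used. Hence a plan executes two picks, and only the second determines $z$.

If the picks take place at steps 2 and 3, the constraint

```
:- not occ(pick(0,1),3), not occ(pick(1,0),3).
```

says that $z=1$. If the plan chooses bits $z_1,\dots,z_d$ in this way at known steps, a single constraint with $2d$ literals expresses $z_1\vee\dots\vee z_d$. Expressing this over the stored shares takes $2^d$ constraints.

Now insert an idle step before the picks. Step 3 then holds the first pick, which is overwritten, and the constraint no longer says anything about $z$. For one bit, a shift repairs this. But if the idle step falls between $z_j$ and $z_{j+1}$, the first part of the long constraint has to stay while the second has to move. No shift does that. With $k$ idle steps, there are at least $\binom dk$ versions of the constraint.

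This shows only that one way of reasoning becomes expensive. Our work is to build a task where every refutation has the same difficulty.

## 3 Background

A *STRIPS task* $P$ has fluents, a set $\mathcal O$ of actions, an initial state and a set of goal fluents. Each action $a$ has sets of fluents $\mathit{pre}(a)$, $\mathit{add}(a)$ and $\mathit{del}(a)$, the last two disjoint. The size $\|P\|$ is the number of fluents and actions plus the total size of these sets.

We use the temporal programs of Romero et al., where $f'$ refers to the previous step. The idle encoding $\Pi^{\le}$ consists of the rules

$$
\begin{array}{ll}
\{a\}\leftarrow & a\in\mathcal O,\\
\bot\leftarrow a,b & a,b\in\mathcal O,\ a\ne b,\\
\bot\leftarrow a,\neg f' & f\in\mathit{pre}(a),\\
f\leftarrow a & f\in\mathit{add}(a),\\
f\leftarrow \{f'\}\cup\{\neg a\mid f\in\mathit{del}(a)\} & f\text{ a fluent.}
\end{array}
$$

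The strict encoding $\Pi^{=}$ adds $\bot\leftarrow\{\neg a\mid a\in\mathcal O\}$.

A *nogood* is a set of signed literals $\mathbf Tx$ or $\mathbf Fx$. An assignment *violates* it if it makes all of them true. We identify a nogood with the clause that forbids it. The programs above are tight, so their nogoods $\Psi_\Pi$ are those of the completion. These forbid the body of each integrity constraint, define a variable for each body of a normal rule as the conjunction of its literals, and define each fluent as the disjunction of its bodies. The instance of a nogood at step $t$ gives primed atoms the index $t-1$ and all other variables the index $t$. The set of instances at steps $1,\dots,n$ is $\Psi_\Pi[1,n]$. The *shift* $\delta\langle t\rangle$ adds $t$ to all indices in $\delta$.

The *boundary nogoods* are the unit nogoods that fix the initial state at step 0, make all actions false there, and require the goal at step $n$. By $\Delta^{\le}_n$ and $\Delta^=_n$ we denote $\Psi_{\Pi^\le}[1,n]$ and $\Psi_{\Pi^=}[1,n]$ together with the boundary nogoods. They have a solution iff there is a plan with at most $n$, or exactly $n$, actions, respectively.

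For $E\subseteq[1,n]$, let $\iota_E=\{\mathbf Fa_t\mid a\in\mathcal O,\ t\in E\}$. The nogoods
$$\Gamma_{n,k}=\{\iota_E\mid E\subseteq[1,n],\ |E|=k+1\}$$
state that at most $k$ steps are idle.

The *transition graph* of a program has an edge from state $X$ to state $Y$ if the program admits $Y$ after $X$. A state is *initial* wrt a partial assignment $I$ if it is consistent with $I$ and has a successor. The program is *internal wrt* $I$ if every initial state can be reached from a cycle, and every state reachable from an initial one has a predecessor and a successor. In that case, if $I$ holds at step 0, every shift within $[0,n]$ of a nogood derived by resolution from $\Psi_\Pi[1,n]$ can be added soundly (Romero et al. 2024, Theorem 6). The program $\Pi^\le$ is internal wrt the assignment that makes all actions false.

A *refutation* of a set of nogoods is a sequence of lines ending in $\emptyset$, each of which belongs to the set or is obtained by resolving two earlier lines. A line is *pure* if it belongs to $\Psi_\Pi[1,n]$ or is obtained from pure lines only. A *generalizing refutation* may also add any shift within $[0,n]$ of an earlier pure line. The *size* of either kind of refutation is the number of lines not obtained by shifting. Thus generalization is free.

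An unsatisfiable run of conflict-driven nogood learning (Gebser et al. 2007) with generalization yields a generalizing refutation. Each conflict contributes a number of lines at most linear in the number of variables. This also covers nogoods learned in earlier calls with shorter horizons or other assumptions, if the conflicts of those calls are counted. Hence a size lower bound applies to every heuristic and every policy for selecting nogoods. Conversely, clause learning with suitable decisions and restarts simulates resolution with polynomial overhead (Pipatsrisawat and Darwiche 2011).

## 4 A family of planning tasks

Fix integers $1\le k<D$, and let
$$w=\Big\lceil 64\ln\tbinom Dk\Big\rceil,\qquad m=6wk,\qquad d=6wD.$$
The task $P_{k,D}$ asks for a plan that chooses an assignment and then checks that it satisfies an unsatisfiable formula $\Phi$.

The formula speaks about *nodes* $(i,j)\in[1,m]^2$ and *colours* $y\in[1,d]$. Node $(i,j)$ lies in layer $i$, and the nodes of layer $m$ are *sinks*. The variable $R_{v,y}$ says that node $v$ has colour $y$. Each node also has a *ladder* of variables $q_{v,0},\dots,q_{v,b_v}$, where $b_v=d$ for sinks and $b_v=m$ otherwise. The ladder *points to* $j$ if $q_{v,j-1}$ is true and $q_{v,j}$ is false. The clauses of $\Phi$ are, for all colours $y$ and all $j\in[1,m]$:

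$$
\begin{array}{lll}
(1)& q_{v,0}\quad\text{and}\quad\neg q_{v,b_v} & \text{for every node } v,\\
(2)& \neg q_{v,j-1}\vee q_{v,j}\vee\neg R_{(i+1,j),y}\vee R_{v,y} & \text{for } v \text{ in layer } i<m,\\
(3)& \neg q_{v,y-1}\vee q_{v,y}\vee R_{v,y} & \text{for every sink } v,\\
(4)& \neg R_{(1,1),y}.
\end{array}
$$

In words, every sink has a colour, every other node inherits the colours of some node in the next layer, and node $(1,1)$ has no colour.

**Proposition 1.** *The formula $\Phi$ has a refutation of size $O(m^3d)$ in which every clause contains at most two ladder variables.*

This refutation shows, layer by layer, that every node has some colour. These are the long disjunctions of Section 2.

For every clause $C$ of $\Phi$ and literal $\ell\in C$, we introduce a *selector* variable $e_{C,\ell}$. The formula $\Phi^*$ consists of the *link clauses* $\neg e_{C,\ell}\vee\ell$ and the *selector clauses* $\bigvee_{\ell\in C}e_{C,\ell}$. Every variable $z$ of $\Phi^*$ has two shares $z^0,z^1$, whose parity represents it. Every share $x$ has two *value fluents* $[x{=}0]$ and $[x{=}1]$.

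The task is a sequence of *stages* $1,\dots,N$, each with its own actions. It has *control fluents* $c_s^0,c_s^1$ for $s\in[0,N]$. The initial state is $\{c_0^0,c_0^1\}$, and the goal is $c_N^0$.

Three kinds of stage take one step. Every action of such a stage $s$ requires and deletes $c_{s-1}^0$ and $c_{s-1}^1$, and adds $c_s^0$ and $c_s^1$.

- A *skip stage* has one action, with no further preconditions or effects.
- The *set stage* of a share $x$ has two actions, which add $[x{=}0]$ and $[x{=}1]$, respectively.
- A *check stage* is given by a clause $H$ of $\Phi^*$ and an assignment $\eta$ to the shares of its variables whose parities falsify $H$. It has one action for each of these shares $x$, with the further precondition $[x{=}1-\eta(x)]$. Thus it has between two and eight actions.

The fourth kind takes two steps.

- The *display stage* $s$ of a variable $z$ has four actions $\mathit{pick}_{\alpha\beta}$, for $\alpha,\beta\in\{0,1\}$. The action $\mathit{pick}_{\alpha\beta}$ requires $c_{s-1}^\alpha$. It adds $c_s^\alpha$, $[z^0{=}\alpha]$ and $[z^1{=}\beta]$, and deletes $c_{s-1}^\alpha$, $[z^0{=}1-\alpha]$ and $[z^1{=}1-\beta]$.

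The stages are ordered as follows. First, for $y=1,\dots,d$ in turn and for every node $v$, there is a skip stage followed by the display stage of $R_{v,y}$. Next come the set stages for all shares of ladder variables and selectors. Last come all check stages. Note that every display stage lies between two one-step stages.

Let $L$ be the total number of steps taken by the stages. Numbering these steps in order assigns to each stage one or two *slots* in $[1,L]$. Since $\Phi$ has $\Theta(m^3d)$ clauses of at most four literals,
$$L=\Theta(m^3d)=\Theta(k^3w^4D)\qquad\text{and}\qquad\|P_{k,D}\|=O(L).$$
The constants here and in the next theorem do not depend on $k$ or $D$.

**Theorem 1.** *For the task $P_{k,D}$ and every horizon $n\ge0$, the set $\Delta^=_n$ has a refutation of size $O(L^2)$.*

In the strict encoding every stage is executed at its slots, so the second pick of a display stage can stand for its variable. This lets us replay Proposition 1 without any generalization.

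## 5 How much can idle steps cost?

We now give the idle encoding $k$ steps more than the stages take.

**Theorem 2.** *For the task $P_{k,D}$ and the horizon $n=L+k$, every refutation of $\Delta_n^\le\cup\Gamma_{n,k}$ has size at least $\binom Dk$, and every generalizing refutation has size at least*
$$\frac1{2n+2}\binom Dk .$$
*In particular, the same bounds hold for $\Delta_n^\le$.*

For the proof, we divide the colours into $D$ consecutive *groups* of $6w$ colours. A *timing* is a set $J\subseteq[1,D]$ of $k$ groups. It places one idle step directly after the last display stage of each group in $J$. Thus group $g$ is delayed by $|\{g'\in J\mid g'<g\}|$ steps.

For every timing, an adversary finds a line of the refutation that reads second picks for many colours in each group of $J$. A random choice of the shares ensures that this line reads few first picks. No line can have both properties for two timings.

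**Example 1.** Let $J=\{1,3\}$ and $J'=\{1,4\}$. Group 4 is delayed by two steps under $J$ and by one under $J'$. A line found for $J'$ reads many second picks of group 4. Under $J$, the same literals read first picks, so this line cannot be the one found for $J$.

For fixed $k$ we have $n=\Theta(D\log^4D)$. For $D=2k$ we have $w=\Theta(k)$, $n=\Theta(k^8)$ and $\binom Dk\ge2^k$. This gives the following separations.

**Corollary 1.** *Each of the following holds for an infinite family of horizons $n$ and STRIPS tasks of size $O(n)$ whose strict encoding has refutations of size $O(n^2)$ at all horizons.*

1. *For any fixed $k\ge1$, refutations of $\Delta^\le_n\cup\Gamma_{n,k}$ have size $\Omega(n^k/\log^{4k}n)$, and generalizing refutations have size $\Omega(n^{k-1}/\log^{4k}n)$.*
2. *Generalizing refutations of $\Delta_n^\le$ have size $2^{\Omega(n^{1/8})}$.*

The comparison is not an artifact of asking for "at most $n$" actions instead of "exactly $n$". Refuting the strict encoding separately at all horizons up to $n$ answers the same question in total size $O(n^3)$.

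Nor does it depend on the tasks being unsolvable. Add a chain of $n+1$ new actions, over new fluents, that starts by consuming $c_0^0$ and $c_0^1$ and ends by adding the goal. Refuting horizon $n$ is then the proof that this plan is optimal. The proof of Theorem 2 is unchanged, with the new atoms false throughout. Theorem 1 holds for the horizons up to $n$ after a case split on the first action, since inside the chain every step is forced.

The next result shows that, for any task, it suffices to treat the placements of the idle steps one by one.

**Theorem 3.** *Let $P$ be a STRIPS task and $0\le k\le n$. If $\Delta_j^=$ has a refutation of size at most $S$ for every $j\in[n-k,n]$, then $\Delta_n^\le\cup\Gamma_{n,k}$ has a refutation of size*
$$O\Big((k+1)\,(S+\|P\|)\sum_{i\le k}\tbinom ni\Big).$$

Under the hypotheses of Corollary 1(1), this bound is $O(n^{k+2})$. Hence the worst-case exponent for at most $k$ idle steps lies between $k$ and $k+2$ without generalization, and between $k-1$ and $k+2$ with it.

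## 6 Internal programs without the penalty

Internality requires that a plan can be extended before its start and after its end. The lower bound uses idle steps in its middle. We can allow the former and forbid the latter. The *contiguous encoding* $\Pi^c$ extends $\Pi^\le$ by the rules

$$
\begin{array}{ll}
\{\mathit{wait};\mathit{stop}\}\leftarrow &
\bot\leftarrow\{\neg\mathit{wait},\neg\mathit{stop}\}\cup\{\neg a\mid a\in\mathcal O\}\\
\bot\leftarrow\mathit{wait},\neg\mathit{wait}' & \bot\leftarrow\mathit{wait},a\quad(a\in\mathcal O)\\
\bot\leftarrow\mathit{stop}',\neg\mathit{stop} & \bot\leftarrow\mathit{stop},a\quad(a\in\mathcal O).
\end{array}
$$

Moving unused steps to the end of a plan is a familiar device (see, e.g., Speck et al. 2025). The waiting phase is there to give the initial states a predecessor. Let $I^c$ make $\mathit{wait}$ true, and $\mathit{stop}$ and all actions false. Let $\Delta_n^c$ consist of $\Psi_{\Pi^c}[1,n]$, the boundary nogoods, and unit nogoods that enforce $I^c$ at step 0.

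**Theorem 4.** *For every STRIPS task $P$ and $n\ge1$:*

1. *$\Pi^c$ is internal wrt $I^c$, and $\Delta_n^c$ has a solution iff $P$ has a plan with at most $n$ actions.*
2. *Every refutation of $\Delta_n^\le$, generalizing or not, is also one of $\Delta_n^c$.*
3. *If $\Delta_j^=$ has a refutation of size at most $S$ for every $j\in[0,n]$, then $\Delta_n^c$ has a refutation of size $O(n^3(S+\|P\|))$.*

The general translation of Romero et al. (2024, Section 7) also avoids the penalty. It adds an atom $\lambda$ to every rule body, leaves the state free when $\lambda$ is false, and assumes $\lambda$ at steps $1,\dots,n$. After propagating these assumptions, the nogoods of the translated strict encoding are those of $\Pi^=$, up to the names of the bodies. Hence Theorem 1 carries over. On the tasks of Corollary 1(2), the two ways in which Romero et al. obtain an internal program therefore lead to refutations of size $O(n^2)$ and $2^{\Omega(n^{1/8})}$.

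## 7 Conclusion

Allowing idle steps makes the generalization of learned nogoods sound, but it can lengthen refutations by much more than generalization recovers. For a fixed number $k$ of idle steps, we determined the worst-case cost up to an additive constant in the exponent. Restricting idleness to the ends of a plan avoids this cost.

Our tasks are artificial, and we make no claim about the usual benchmarks. The lower bound concerns solving with the idle encoding. It does not apply when that encoding is used only for learning and the strict one for solving. For unrestricted idling, a gap remains between our bound $2^{\Omega(n^{1/8})}$ and the factor $2^{O(n)}$ that Theorem 3 gives for $k=n$.

## References

- Atserias, A. and Dalmau, V. 2008. A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.* 74(3), 323–334.
- Atserias, A., Lauria, M. and Nordström, J. 2016. Narrow proofs may be maximally long. *ACM Trans. Comput. Log.* 17(3), 19.
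- Ben-Sasson, E. 2009. Size-space tradeoffs for resolution. *SIAM J. Comput.* 38(6), 2511–2525.
- Dantchev, S. and Riis, S. 2003. On relativisation and complexity gap for resolution-based proof systems. In *Proc. CSL*.
- Domshlak, C., Hoffmann, J. and Sabharwal, A. 2009. Friends or foes? On planning as satisfiability and abstract CNF encodings. *J. Artif. Intell. Res.* 36, 415–469.
- Gebser, M., Kaminski, R., Kaufmann, B., Lühne, P., Romero, J. and Schaub, T. 2016. Answer set solving with generalized learned constraints. In *Technical Communications of ICLP*.
- Gebser, M., Kaufmann, B., Neumann, A. and Schaub, T. 2007. Conflict-driven answer set solving. In *Proc. IJCAI*.
- Hoffmann, J., Gomes, C. and Selman, B. 2007. Structure and problem hardness: Goal asymmetry and DPLL proofs in SAT-based planning. *Log. Methods Comput. Sci.* 3(1:6).
- Krajíček, J., Skelley, A. and Thapen, N. 2007. NP search problems in low fragments of bounded arithmetic. *J. Symb. Log.* 72(2), 649–672.
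- Pipatsrisawat, K. and Darwiche, A. 2011. On the power of clause-learning SAT solvers as resolution engines. *Artif. Intell.* 175(2), 512–525.
- Romero, J., Schaub, T. and Strauch, K. 2024. On the generalization of learned constraints for ASP solving in temporal domains. arXiv:2401.16124.
- Shtrichman, O. 2001. Pruning techniques for the SAT-based bounded model checking problem. In *Proc. CHARME*.
- Speck, D., Hecher, M., Gnad, D., Fichte, J. K. and Corrêa, A. B. 2025. Counting and reasoning with plans. arXiv:2502.00145.
- Szeider, S. 2005. The complexity of resolution with generalized symmetry rules. *Theory Comput. Syst.* 38(2), 171–188.
- Thapen, N. 2016. A tradeoff between length and width in resolution. *Theory Comput.* 12(5), 1–14.

## Appendix A Proofs

In the upper bounds, to *derive* a nogood means to derive a subset of it. Using subsets never lengthens the rest of a derivation. We use two standard facts about resolution.

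First, a nogood entailed by nogoods over $O(1)$ variables can be derived from them in $O(1)$ lines. This remains true if the premises have further literals that are carried into the conclusion. We call this a *local step*.

Second, for an assignment $A$, let $\Delta|A$ result from $\Delta$ by dropping the nogoods that contain the complement of a literal of $A$, and removing the literals of $A$ from the others. A refutation of $\Delta|A$ gives a derivation of the nogood $A$ from $\Delta$ of no greater size.

### A.1 Proof of Proposition 1

Let $W_v=\bigvee_yR_{v,y}$. For a sink $v$, start from $q_{v,0}$, resolve with (3) for $y=1,\dots,d$, and finish with $\neg q_{v,d}$. This gives $W_v$.

Let $v$ lie in layer $i<m$, and suppose that layer $i+1$ has been treated. For each $j$, resolving $W_{(i+1,j)}$ with the $d$ clauses (2) gives $\neg q_{v,j-1}\vee q_{v,j}\vee W_v$. Chaining these $m$ clauses with (1) gives $W_v$.

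Finally, $W_{(1,1)}$ and (4) give the empty clause. Each node takes $O(md)$ lines, and no clause has more than two ladder variables. ∎

### A.2 Proof of Theorem 1

Every fluent is added by at most eight actions and deleted by at most eight. Hence its completion nogoods at one step, including those of its bodies, involve $O(1)$ variables.

*The schedule.* For $t=1,\dots,\min(n,L)$, where $t$ is a slot of stage $s$, we derive nogoods that state the following.

- (a) No action outside stage $s$ occurs at $t$.
- (b) Some action of stage $s$ occurs at $t$.
- (c) Every fluent that stage $s$ neither adds nor deletes has the same value at $t-1$ and $t$.
- (d) If $t$ is the last slot of $s$, then $c_s^0,c_s^1$ are true at $t$ and all other control fluents are false.

The boundary nogoods give (d) for $s=t=0$. At the first slot of $s$, each action of another stage has a false control precondition by (d), which gives (a).

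Before the second slot of a display stage $s$, only the control fluents with index $s-1$ or $s$ can be true, by (c) and (d). This excludes all stages except $s$ and $s+1$. The actions of stage $s+1$ need both $c_s^0$ and $c_s^1$, while the single pick at the first slot adds only one of them. A local step excludes these actions, which again gives (a).

Resolving the at-least-one nogood with (a) gives (b), and (c) takes one local step per fluent. So does (d). For a display stage, note that a pick deletes its own precondition, so the two picks have different values of $\alpha$. Each $t$ costs $O(L)$ lines.

If $n<L$, then (c) shows that $c_N^0$ is false at step $n$, which contradicts the goal. From now on, let $n\ge L$.

*The shares.* By chaining (c), we derive that each value fluent is false before the stage that writes it. We also derive that, from the end of that stage up to step $L$, it is equivalent to its copy at step $L$. This costs $O(L)$ lines per fluent. Write $X_x$ for the atom $[x{=}1]_L$. Then $O(L)$ local steps give the following.

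- (e) For every share $x$, the atom $[x{=}0]_L$ is equivalent to $\neg X_x$.
- (f) For every check stage $(H,\eta)$, some $X_x$ differs from $\eta(x)$.
- (g) At the second slot of the display stage of $z$, the action $\mathit{pick}_{\alpha\beta}$ occurs iff $(X_{z^0},X_{z^1})=(\alpha,\beta)$.

Here (f) follows from (b), (e) and the preconditions of the check stage.

*The replay.* We translate each clause of the refutation in Proposition 1. Replace $R_{v,y}$ by $\mathit{pick}_{01}\vee\mathit{pick}_{10}$, and $\neg R_{v,y}$ by $\mathit{pick}_{00}\vee\mathit{pick}_{11}$, at the second slot of its display stage. Replace each ladder variable $z$ by $X_{z^0}\oplus X_{z^1}$, and expand the result into at most four clauses.

The translation of a clause $C$ of $\Phi$ follows by a local step from (g) and from (f) for the link clauses and the selector clause of $C$. The translation of a resolvent follows by a local step from the translations of its premises. That step involves the shares of at most four ladder variables. If the pivot is some $R_{v,y}$, it also involves its four picks and their at-most-one nogoods. All other literals are carried along.

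The replay takes $O(m^3d)=O(L)$ lines, so the total is $O(L^2)$. ∎

### A.3 Proof of Theorem 2

Throughout, $n=L+k$ and $K=\binom Dk$, the number of timings.

**Runs.** A *masking* $\mu$ chooses three bits $h_z,\rho_z,u_z$ for every variable $z$ of $\Phi^*$, and a *preferred* action in every check stage.

Let $\sigma$ be any total assignment to the variables of $\Phi$. Extend it by $\sigma(e_{C,\ell})=\sigma(\ell)$, so that all link clauses hold. Define the shares of each $z$ by
$$z^{h_z}=\rho_z,\qquad z^{1-h_z}=\rho_z\oplus\sigma(z).$$
We select actions for the stages as follows.

- A skip stage takes its only action, and a set stage writes the value of its share.
- The display stage of $z$ takes $\mathit{pick}_{1-z^0,\,u_z}$ and then $\mathit{pick}_{z^0,\,z^1}$.
- In a check stage, call an action *enabled* if its value precondition agrees with the shares. The stage takes the preferred action if that is enabled or if none is. Otherwise, it takes the first enabled action in a fixed order.

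Given a timing $J$, we place these $L$ actions in order at the steps of $[1,n]$ that $J$ does not make idle. All integer steps outside $[1,n]$ are idle too. The fluents have their initial values at steps $t\le0$, and are then updated by the effects of the actions, whether or not the preconditions hold. Body variables take the truth values of their bodies. We call this assignment, defined at all integer steps, the *run* of $(J,\mu,\sigma)$.

**Lemma 1.** *A run violates no boundary nogood and no member of $\Gamma_{n,k}$. If it violates an instance of a nogood of $\Psi_{\Pi^\le}$ at some integer step, then this is a precondition nogood of the action taken in a check stage for the selector clause of some $C\in\Phi$, and $\sigma$ falsifies $C$.*

*Proof.* The run takes at most one action per step, has exactly $k$ idle steps in $[1,n]$, meets all control preconditions and reaches the goal. The completion nogoods of fluents and bodies hold by construction. Only the value preconditions of check stages remain, and all shares are written before these stages. If the action taken in stage $(H,\eta)$ is not enabled, then none is. Hence the shares agree with $\eta$, and $\sigma$ falsifies $H$. Since link clauses hold, $H$ is the selector clause of a clause that $\sigma$ falsifies. ∎

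**What a literal reads.** Fix $J$. The value in a run of any variable of the encoding is either constant or a function of a single *argument*. The function depends only on $J$ and the variable. There are three kinds of argument:

1. a pair $(z^h,u_z)$, consisting of one share and the bit $u_z$;
2. the action taken in one check stage;
3. the second action taken in one display stage.

To see this, consider first an action atom at step $t$, or the body $\{a\}$ of an effect rule at $t$. Its value is determined by the action at $t$. This is constant at idle steps and skip stages. It is determined by an argument of kind 1 at set stages and first picks. In the remaining cases, it is itself an argument of kind 2 or 3.

Next, the whole history of a fluent is constant or determined by one argument of kind 1. For a value fluent of the share $z^h$, this is $(z^h,u_z)$. For $c_s^\alpha$, it is $(z^0,u_z)$ if stage $s$ or $s+1$ is the display stage of $z$. At most one of these is a display stage, and if neither is, the history is constant. Finally, the inertia body of $f$ at step $t$ has the value of $f_{t-1}\wedge f_t$, because no action both adds and deletes $f$. We give it the argument of $f$.

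A literal is *inert* under $J$ if its function is constant. Otherwise, it is *masked* if its argument is of kind 1 or 2, and *open* if it is of kind 3. An open literal *reads* colour $y$ if its display stage belongs to some $R_{v,y}$.

Every masked literal has an *owner*, which is a variable or a clause of $\Phi$:

| Argument | Owner |
|---|---|
| $(z^h,u_z)$ for a variable $z$ of $\Phi$ | $z$ |
| check stage of a link clause $\neg e_{C,\ell}\vee\ell$ | the variable of $\ell$ |
| $(z^h,u_z)$ for a selector $z=e_{C,\ell}$ | $C$ |
| check stage of the selector clause of $C$ | $C$ |

For fixed $J$ and $\mu$, the value of a masked literal depends only on the values of $\sigma$ on the variables of its owner. The value of an open literal depends only on $\sigma(R_{v,y})$, for the variable of its display stage. The *owners of a nogood under $J$* are the owners of its masked literals. They do not depend on $\mu$ or $\sigma$.

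**Lemma 2.** *Let $\delta$ have at least $2w$ owners under $J$. Choose all components of $\mu$ uniformly and independently. The probability that the run of $(J,\mu,\sigma)$ violates $\delta$ for some $\sigma$ is at most $K^{-2}$.*

*Proof.* There are $w$ owners that are all variables or all clauses. For each of them, choose a masked literal of $\delta$ with that owner, and a value of its argument that makes the literal false. We describe an event that forces this value for every $\sigma$.

For an argument $(z^h,u_z)$, the event is that $h_z=h$ and that $\rho_z,u_z$ have the chosen values. It has probability $1/8$.

For a check stage, let the chosen action have the precondition $[z^h{=}\alpha]$. The event is that this action is preferred, $h_z=h$ and $\rho_z=\alpha$. It has probability at least $1/32$.

If the owner is a variable $z$, the event involves only the bits of $z$, the bits of selectors $e_{C,\ell}$ with $\ell\in\{z,\neg z\}$, and preferred actions for the link clauses of these selectors. These components are disjoint for different variables. If the owner is a clause $C$, the event involves only the bits of the selectors of $C$ and preferred actions for its selector clause. These are disjoint for different clauses.

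Hence the $w$ events are independent. If one of them occurs, no $\sigma$ gives a run that violates $\delta$. The probability that none occurs is at most $(31/32)^w\le e^{-w/32}\le K^{-2}$. ∎

**The adversary.** Fix $J$. The colours in its groups are *active*. There are $6wk=m$ of them, and we pair them one-to-one with the sinks. To *set a ladder to $j$* means to make $q_{v,i}$ true exactly for $i<j$. An assignment $\sigma$ is *admissible* if it sets the ladder of each sink to its paired colour, and makes $R_{v,y}$ false for every inactive $y$.

The remaining variables of $\Phi$ are divided into *blocks*. There is one block for the ladder of each non-sink, and one block $\{R_{v,y}\mid v\text{ a node}\}$ for each active colour $y$. Every clause of $\Phi$ meets at most two blocks.

A *position* consists of a partial map $p$ that sends non-sinks to nodes of the next layer, and of sets of nodes $Z_y$ for some active colours $y$, such that:

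- (P1) $p$ is injective;
- (P2) each $Z_y$ contains the sink paired with $y$, at most one node per layer, and no node of layer 1;
- (P3) if $p(v)\in Z_y$, then $v\in Z_y$.

Its *domain* is the set of blocks of those $v$ and $y$ for which $p(v)$ or $Z_y$ is defined. An admissible $\sigma$ *conforms* to the position if it sets the ladder of $v$ to $j$ whenever $p(v)=(i,j)$, and makes $R_{v,y}$ true exactly for $v\in Z_y$ whenever $Z_y$ is defined. Every position has a conforming assignment, and removing blocks from a position leaves a position.

**Lemma 3.** *A position with at most $m-2$ blocks can be extended by any further block. If the domain of a position contains all blocks met by a clause $C\in\Phi$, then every conforming assignment satisfies $C$.*

*Proof.* To add the ladder of $v$, choose $p(v)$ in the next layer, outside the image of $p$ and outside all sets $Z_y$. Each block excludes at most one of the $m$ nodes, so this is possible, and (P1)–(P3) are preserved.

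To add a colour $y$, let $Z_y$ consist of its sink and all nodes from which $p$ leads to that sink. By (P1), these nodes form a path. It has at most $m-2$ edges, so it does not reach layer 1. Thus (P2) and (P3) hold.

For the second claim, the clauses (1) hold for any ladder that has been set. The clauses (2) and (4) hold for inactive colours by admissibility, and for active colours by (P3) and (P2), respectively. A clause (3) is satisfied by its ladder literals unless $y$ is paired with $v$, and then it holds by (P2). ∎

For a nogood $\delta$, let $B_J(\delta)$ consist of the blocks met by its owners and the blocks of the active colours read by its open literals. For fixed $\mu$ and admissible $\sigma$, the values of the literals of $\delta$ depend only on the values of $\sigma$ on $B_J(\delta)$. Each literal contributes at most two blocks.

Given $\mu$, we call $\delta$ *critical for $J$* if $|B_J(\delta)|\ge m-2$ and the run of $(J,\mu,\sigma)$ violates $\delta$ for some $\sigma$.

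Consider a generalizing refutation of $\Delta_n^\le\cup\Gamma_{n,k}$ of size $S$. Let $\Lambda$ consist of its impure lines, together with the nogoods $\delta\langle t\rangle$ for $t\in[-n,n+1]$ and for every pure line $\delta$ not obtained by shifting. Then $|\Lambda|\le(2n+2)S$. If the refutation uses no shifts, let $\Lambda$ instead be its set of lines, so that $|\Lambda|\le S$.

**Lemma 4.** *For every masking $\mu$ and timing $J$, some member of $\Lambda$ is critical for $J$.*

*Proof.* Suppose not. If the refutation uses shifts, then no integer shift of a pure line is critical either. Indeed, such a nogood has the form $\delta\langle t\rangle$ for a pure line $\delta$ not obtained by shifting. For $t\le-n$ all its steps are at most 0, and for $t\ge n+1$ all its steps are at least $n+1$. On each of these two ranges, the argument and the function of a variable do not depend on the step. So $\delta\langle t\rangle$ is critical iff $\delta\langle-n\rangle$, or $\delta\langle n+1\rangle$, respectively, is.

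We walk backwards through the refutation. We maintain a line $\delta$, an integer $t$ that is 0 if $\delta$ is impure, and a position with domain $B_J(\delta\langle t\rangle)$. The invariant is that the runs of all conforming assignments violate $\delta\langle t\rangle$. We start with the line $\emptyset$, with $t=0$ and with the empty position. If the refutation uses no shifts, $t$ stays 0. Since $\delta\langle t\rangle$ is violated and is not critical, the position always has at most $m-3$ blocks.

If $\delta$ was obtained as a shift $\delta_0\langle t_0\rangle$, we move to $\delta_0$ and $t+t_0$, and keep the position.

If $\delta$ was obtained by resolution, we shift its premises and its pivot by $t$. When $t\ne0$, the premises are pure. By Lemma 3, we can extend the position by the at most two blocks of the shifted pivot. This fixes the value of that variable in the runs of all conforming assignments. Hence one shifted premise is violated by all of them. We move to that premise and remove the blocks that it does not need.

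Each move goes to an earlier line, so the walk reaches a member of $\Delta_n^\le\cup\Gamma_{n,k}$. By Lemma 1, $\delta\langle t\rangle$ then contains the action atom taken in a check stage for the selector clause of some $C$, and a conforming assignment falsifies $C$. The stage has at least two actions, so this literal is masked, with owner $C$. Thus the domain of the position contains all blocks met by $C$, which contradicts Lemma 3. ∎

**Counting.** It remains to show that $|\Lambda|\ge K$. Suppose that $|\Lambda|<K$. Then there are fewer than $K^2$ pairs of a member of $\Lambda$ and a timing. By Lemma 2 and the union bound, there is a masking $\mu$ with the following property:

> (∗) If $\delta\in\Lambda$ is critical for $J$, then $\delta$ has fewer than $2w$ owners under $J$.

By Lemma 4 and the pigeonhole principle, some $\delta\in\Lambda$ is critical for two different timings $J$ and $J'$. Let $g$ be the largest group in their symmetric difference, say $g\in J'\setminus J$. Both timings contain the same number $i$ of groups larger than $g$. Therefore $g$ is delayed by $k-i-1$ steps under $J'$, and by $k-i$ steps under $J$.

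By (∗), the owners of $\delta$ under $J'$ meet at most $4w-2$ blocks. Since $|B_{J'}(\delta)|\ge m-2$, the literals of $\delta$ that are open under $J'$ read at least $m-4w$ of the $m$ colours active for $J'$. In particular, they read at least $2w$ of the $6w$ colours of group $g$. Choose one such literal for each of $2w$ colours.

Under $J'$, each chosen literal lies at the step of the second pick of some variable $z=R_{v,y}$, and is a nonconstant function of which of the four picks occurs there. Under $J$, the same step holds the first pick of the same stage, namely $\mathit{pick}_{1-z^0,u_z}$. This ranges over all four picks as $(z^0,u_z)$ varies. So under $J$ the literal is masked, with owner $z$.

These owners belong to different colours. Hence $\delta$ has at least $2w$ owners under $J$, which contradicts (∗). We conclude that $|\Lambda|\ge K$, and both bounds of Theorem 2 follow. ∎

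### A.4 Proofs of Theorems 3 and 4

For $E\subseteq[1,n]$, we read $\iota_E$ also as the assignment that makes the steps in $E$ idle. Let
$$\Theta_E=(\Delta_n^\le|\iota_E)\cup\{\iota_{\{t\}}\mid t\in[1,n]\setminus E\}.$$

**Lemma 5.** *Let $|E|=i$. If $\Delta^=_{n-i}$ has a refutation of size $S$, then $\Theta_E$ has one of size $O((i+1)(S+\|P\|))$.*

*Proof.* For each $t\in E$, the restricted completion nogoods give $f_t\leftrightarrow f_{t-1}$ for all fluents $f$ in $O(\|P\|)$ lines. Let $t_1<\dots<t_{n-i}$ be the steps outside $E$, and let $t_0=0$. In the given refutation, rename each step $j$ to $t_j$.

It remains to derive the renamed members of $\Delta^=_{n-i}$ that the refutation uses. Each instance of a nogood of $\Psi_{\Pi^=}$ mentions at most one variable of the previous step, which is a fluent. So its renamed form differs from a member of $\Theta_E$ at most in having $f_{t_{j-1}}$ in place of $f_{t_j-1}$. A renamed goal nogood has $f_{t_{n-i}}$ in place of $f_n$, and the initial nogoods are unchanged. In each case, at most $i$ resolution steps with the equivalences above suffice. ∎

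*Proof of Theorem 3.* We derive $\iota_E$ for all $E$ with $|E|\le k$, in order of decreasing size. When we reach $E$, the nogoods $\iota_{E\cup\{t\}}$ for $t\notin E$ belong to $\Gamma_{n,k}$ or have been derived. Restricting these nogoods and $\Delta_n^\le$ by $\iota_E$ gives $\Theta_E$. By Lemma 5, we can derive $\iota_E$ in $O((k+1)(S+\|P\|))$ lines. The last nogood derived is $\iota_\emptyset=\emptyset$. ∎

*Proof of Theorem 4.* (1) A state consistent with $I^c$ has an edge to itself, since waiting preserves all fluents. Hence initial states lie on a cycle, and all reachable states have a predecessor. Every state has a successor with the same fluents, no action, $\mathit{wait}$ false and $\mathit{stop}$ true. So $\Pi^c$ is internal wrt $I^c$. The actions of a solution form a plan with at most $n$ actions. Conversely, such a plan becomes a solution when it is followed by steps where $\mathit{stop}$ holds.

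(2) This follows from $\Psi_{\Pi^\le}\subseteq\Psi_{\Pi^c}$ and $\Delta_n^\le\subseteq\Delta_n^c$.

(3) For $i\in[0,n]$ and $j\in[1,n+1]$, let $A_{ij}$ be the assignment on steps $t\in[1,n]$ that makes $\mathit{wait}_t$ true iff $t\le i$, and $\mathit{stop}_t$ true iff $t\ge j$. Let $E$ be the set of steps where one of them is true. Then $\Delta_n^c|(A_{ij}\cup\iota_E)$ contains $\Theta_E$, so Lemma 5 gives a derivation of the nogood $A_{ij}\cup\iota_E$. We remove the literals of $\iota_E$ by resolving with the nogoods that forbid actions while waiting or stopped. Thus each of the $(n+1)^2$ nogoods $A_{ij}$ can be derived in $O(n(S+\|P\|))$ lines.

Finally, consider the decision tree that queries $\mathit{wait}_1,\dots,\mathit{wait}_n$ and then $\mathit{stop}_1,\dots,\mathit{stop}_n$. It closes a branch as soon as an instance of $\bot\leftarrow\mathit{wait},\neg\mathit{wait}'$ or of $\bot\leftarrow\mathit{stop}',\neg\mathit{stop}$ is violated. The tree has $O(n^3)$ nodes, and every other branch ends in some $A_{ij}$. Resolving along the tree completes the refutation. ∎
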